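# A short proof for the extreme Nash fairness algorithms for balanced TSP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit two algorithms of Nguyen, Baiou, Nguyen and Vo [7] for the *Balanced Traveling Salesman Problem* (BTSP) on a Hamiltonian graph with $n$ vertices and positive edge costs. Their main theorem states that the algorithms find the two extreme *Nash Fairness* (NF) solutions by solving $O(n^4)$ weighted sum problems. We give a short proof that treats both algorithms at once and needs no monotonicity of the weights or of either objective. We show that, however ties are broken, the iteration bound holds and the first NF solution visited is the required extreme one. This solution is also the output if ties are resolved in favor of the previous iterate. That covers the case of unique optimal objective pairs, which is implicit in [7]. Finally, we show that this condition on ties cannot be weakened.

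## 1 INTRODUCTION

The Balanced Traveling Salesman Problem, due to Larusic and Punnen [3], asks for a tour whose edge costs are as close to one another as possible. Let $G$ be a simple undirected Hamiltonian graph with $n$ vertices, $m$ edges and positive edge costs $c_e$. A tour $H$ has a *total cost* and a *max-min distance*,

$$P=\sum_{e\in H}c_e,\qquad Q=\max_{e\in H}c_e-\min_{e\in H}c_e .$$

Let $S$ be the finite set of pairs $(P,Q)$ given by the tours of $G$. Each pair satisfies $P>Q\ge 0$. As in [7], a *solution* means such a pair.

To balance the two objectives, Nguyen, Baiou, Nguyen and Vo [7] call $(P^*,Q^*)\in S$ a *Nash Fairness* (NF) solution if

$$PQ^*+QP^*\ge 2P^*Q^*\qquad\forall (P,Q)\in S. \tag{1}$$

An NF solution is *efficient* (ENF) if it has the least $P$ among NF solutions, and *balanced* (BNF) if it has the least $Q$. These are the *extreme* NF solutions. The main theorem of [7] (Lemma 4.4 and Theorem 4.5 there) says that an iterated weighted sum algorithm finds the ENF solution in $O(n^4)$ iterations. Its proof shows that the weights are monotone and that the stopping residual keeps its sign, and then that both objectives are strictly monotone. It ends by locating a hypothetical better NF solution between two consecutive weights. The BNF counterparts (Lemmas 4.6 and 4.7 and Theorem 4.8 there) are stated without proof.

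NF solutions have also been studied for assignment problems [5] and for general bi-objective minimization [6]. We have not consulted the full texts of these two papers, and we compare our proof with that of [7], the simplest one known to us. Condition (1) is also the two-agent case of proportional fairness for bads [2].

In this paper, we compare each iterate with just two solutions. Comparison with the previous iterate shows that the product $PQ$ decreases, which gives both the iteration bound and the existence of NF solutions. Comparison with an arbitrary NF solution gives extremality. Neither step needs to know how the weights move from one iteration to the next, so one proof serves both algorithms.

The ingredients are classical. For $Q>0$, a step of the algorithms minimizes a linearization of the concave function $\log P+\log Q$. Descent is the usual termination argument for such methods; see Mangasarian [4], and Chaudhury et al. [1] in fair division. In [7], the product appears in the existence proof but plays no part in the analysis of the algorithms. We keep three things from [7]: the weighted sum form of (1), the count of pairs of edges, and the standard device of combining two optimality inequalities. The idea that an iteration cannot pass a fixed point is familiar from Kleene's construction of least fixed points. No result from these sources is assumed below.

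Section 2 rewrites (1) in terms of weighted sums. Section 3 states the algorithms and proves the theorem. Section 4, which the proof does not use, explains why ties matter.

## 2 NASH FAIRNESS SOLUTIONS AND WEIGHTED SUMS

For $\alpha\ge0$, let $\mathcal P(\alpha)$ be the problem of minimizing $\alpha P+Q$ over $S$. We call $Q/P\in[0,1)$ the *ratio* of $(P,Q)$.

Let $(P^*,Q^*)\in S$ have ratio $\rho$. After division by $P^*$, condition (1) reads

$$\rho P+Q\ \ge\ \rho P^*+Q^*\qquad\forall (P,Q)\in S. \tag{2}$$

Thus *a solution is NF exactly when it is optimal for $\mathcal P(\rho)$, where $\rho$ is its own ratio*. In particular, every solution with $Q=0$ is NF.

**Remark 2.1.** Applying (2) in both directions shows that two NF solutions coincide if they have the same $P$, or the same positive $Q$. So there is at most one ENF solution, and there is at most one BNF solution unless some tour has $Q=0$.

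## 3 ALGORITHMS FOR EXTREME NASH FAIRNESS SOLUTIONS

The two algorithms of [7] differ only in their initial weight.

**Algorithm 1** ($\alpha_0=1$) and **Algorithm 2** ($\alpha_0=0$)

```
for i = 0, 1, 2, ...
    (P_i, Q_i) ← an optimal solution of P(α_i)
    T_i ← α_i P_i − Q_i
    if T_i = 0, return (P_i, Q_i) and a corresponding tour
    α_{i+1} ← Q_i / P_i
```

We call $(P_i,Q_i)$ the *iterates*. The next two lemmas hold for any choice among optimal solutions.

**Lemma 3.1.** *Each algorithm stops within $\binom m2+2$ iterations, and its last iterate is NF.*

*Proof.* Let $i\ge1$. Since $\alpha_iP_{i-1}=Q_{i-1}$, comparison with the previous iterate gives

$$0\le\alpha_iP_i+Q_i\le 2Q_{i-1}. \tag{3}$$

The square of the middle term is $T_i^2+4\alpha_iP_iQ_i$, and the square of the right term is $4\alpha_iP_{i-1}Q_{i-1}$. Hence

$$T_i^2\le 4\alpha_i\,(P_{i-1}Q_{i-1}-P_iQ_i). \tag{4}$$

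Consider the iterations $i\ge1$ at which the algorithm does not stop. By (4), each has $\alpha_i>0$ and strictly decreases $PQ$, so their iterates are distinct. As $\alpha_i>0$, each of these iterates has the least $P$ among the solutions with its value of $Q$. Their values of $Q$ are therefore distinct too.

A value of $Q$ is determined by a pair of edges, so there are at most $\binom m2$ such iterations. Adding the first and last iterations gives the bound. At the last one, $T_i=0$ says that $\alpha_i$ is the ratio of $(P_i,Q_i)$, so this iterate is NF by (2). □

**Lemma 3.2.** *The first NF iterate is the ENF solution in Algorithm 1, and a BNF solution in Algorithm 2.*

*Proof.* Let $(P_k,Q_k)$ be the first NF iterate, which exists by Lemma 3.1. Let $(P^*,Q^*)$ be any NF solution, with ratio $\rho$. The optimality of $(P_i,Q_i)$ and inequality (2) give

$$\alpha_i(P_i-P^*)\ \le\ Q^*-Q_i\ \le\ \rho\,(P_i-P^*). \tag{5}$$

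When $\alpha_i\neq\rho$, the outer terms give the sign of $P_i-P^*$. Since $\alpha_i,\rho\ge0$, the sign of the middle term follows:

$$\begin{aligned}
\alpha_i>\rho&\ \Longrightarrow\ P_i\le P^*\ \text{ and }\ Q_i\ge Q^*,\\
\alpha_i<\rho&\ \Longrightarrow\ P_i\ge P^*\ \text{ and }\ Q_i\le Q^*.
\end{aligned} \tag{6}$$

For $i<k$, the iterate $(P_i,Q_i)$ is not NF, so it differs from $(P^*,Q^*)$ and has $Q_i>0$. Its ratio $\alpha_{i+1}$ is therefore strictly greater than $\rho$ in the first case of (6), and strictly smaller in the second. So the weights $\alpha_0,\dots,\alpha_k$ stay on the side of $\rho$ where they start.

In Algorithm 1, we have $\alpha_0=1>\rho$. Hence $\alpha_k>\rho$, and (6) gives $P_k\le P^*$.

In Algorithm 2, if $\rho>0$ then $\alpha_k<\rho$, and (6) gives $Q_k\le Q^*$. If $\rho=0$, then $Q_0=Q^*=0$ because $\mathcal P(0)$ minimizes $Q$, and so $k=0$ and $Q_k=Q^*$. □

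To stop at this iterate, it suffices to follow the usual rule of moving only on a strict improvement:

**(R)** *If $i\ge1$ and $(P_{i-1},Q_{i-1})$ is optimal for $\mathcal P(\alpha_i)$, take it as $(P_i,Q_i)$.*

The rule holds automatically when each problem solved has a unique optimal pair. In general it needs no extra optimization, since one only checks whether the optimal value equals $2Q_{i-1}$.

**Theorem 3.3.** *Let $G$ be a Hamiltonian graph with $n$ vertices, $m$ edges and positive edge costs. However ties are broken, Algorithms 1 and 2 return an NF solution within $\binom m2+2=O(n^4)$ iterations. Under rule (R), Algorithm 1 returns the unique ENF solution and Algorithm 2 returns a BNF solution.*

*Proof.* The first claim is Lemma 3.1. Let $(P_k,Q_k)$ be the first NF iterate. If the algorithm does not stop there, then $\alpha_{k+1}$ is its ratio, so it is optimal for $\mathcal P(\alpha_{k+1})$ by (2). Rule (R) selects it again, and $T_{k+1}=0$. In either case the output is $(P_k,Q_k)$, and Lemma 3.2 and Remark 2.1 apply. □

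## 4 NUMERICAL EXAMPLES WITH TIES

No rule for ties is stated in [7]. However, Lemma 4.2 there compares optimal pairs for weights $\alpha\le\alpha'$, and its case $\alpha=\alpha'$ amounts to uniqueness of the optimal pair. The proof of Theorem 4.5 there allows this case. The following examples show that some assumption is needed.

The edges of $K_4$ split into three perfect matchings, and its tours are the unions of two of them. Give both edges of each matching the same cost. Table 1 shows a possible run of each algorithm.

**Table 1: Runs on $K_4$ that violate (R)**

| Algorithm | Matching costs | $S$ | $\alpha_0,\alpha_1,\alpha_2$ | Iterates |
|---|---|---|---|---|
| 1 | 2, 4, 5 | (12,2), (14,3), (18,1) | 1, 1/6, 1/18 | (12,2), (18,1), (18,1) |
| 2 | 1, 4, 6 | (10,3), (14,5), (20,2) | 0, 1/10, 3/10 | (20,2), (10,3), (10,3) |

In both rows, $\mathcal P(\alpha_1)$ has optimal value $4$, attained by the first two iterates. The first iterate is therefore NF, and it is the required extreme solution. The run leaves it on the tie and returns a different solution. In fact, every violation of (R) has this effect.

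**Proposition 4.1.** *A run of Algorithm 1 (respectively Algorithm 2) that violates (R) does not return an ENF (respectively BNF) solution.*

*Proof.* If some tour has $Q=0$, Algorithm 2 stops at $i=0$ and cannot violate (R). In all other cases, the required extreme solution is unique by Remark 2.1, and it is the first NF iterate $(P_k,Q_k)$.

By (2), the rule applies only just after an NF iterate, and obeying it ends the run. A violation therefore means that $(P_{k+1},Q_{k+1})\ne(P_k,Q_k)$. If the run stops at $k+1$, we are done. Otherwise $PQ$ strictly decreases at that iteration, by (4). It never increases afterwards: this follows from (4) when $\alpha_i>0$, while for $\alpha_i=0$ inequality (3) gives $Q_i=Q_{i-1}=0$. Hence the output is not $(P_k,Q_k)$. □

## 5 CONCLUSION

In this paper, we have derived the main theorem of [7], for both extreme NF solutions, from the two inequalities (4) and (5). We have also shown that (R) is exactly the condition on ties under which the output is the required extreme solution. As in [7], the bound counts weighted sum problems, each of which may be hard to solve. The proof uses only that $P>Q\ge0$ and that $Q$ takes few values. It therefore applies to any finite nonempty set of such pairs, with at most $N+2$ iterations when $Q$ takes $N$ values.
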